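# Recycling the Parallel Chains of an Adaptive Hastings–Metropolis Algorithm: Convergence Rates for a Finite Population

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chauveau & Vandekerkhove (2002) accelerate the independence sampler by proposing from a histogram of parallel chains. Their theorem is asymptotic, and each chain is discarded after one use. We keep instead a fixed population of $N$ chains. At each step $M$ of them, drawn at random, rest and supply a suitably regularized histogram or kernel estimate, with which the others move. If the estimator has complexity $K$ (for a histogram, the number of classes) and its mean under the target is at least $\kappa$ times the target, the population has spectral gap at least $\kappa(1-M/N)(1+\sqrt{8K/M})^{-2}$. For Lipschitz densities bounded away from zero on $[0,1]^s$, this gives a geometric rate $O(N^{-1/(s+3)})$. No proposal computed from the positions of the resting chains alone gives this scheme a better worst-case order. For histograms and a growing population, we also prove the almost sure theorem of Chauveau & Vandekerkhove with recycled chains, under a weaker growth condition and with a rate.

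*Key words:* adaptive algorithm, Hastings–Metropolis algorithm, interacting chains, Markov chain Monte Carlo, minimax rate, spectral gap

## 1. Introduction

Markov chain Monte Carlo methods sample from a density $f$, known up to a constant factor, by running a chain which leaves $f$ invariant. One of the simplest is the independence version of the Hastings–Metropolis algorithm (Hastings, 1970). Given a proposal density $q$, a chain at $x$ draws $y$ from $q$ and moves there with probability
$$\min\left\{1,\frac{f(y)q(x)}{f(x)q(y)}\right\}.$$
Its speed is governed by the minorization constant $a=\inf q/f$. The distance to $f$ decreases like $(1-a)^n$, in total variation (Mengersen & Tweedie, 1996) and in the relative supremum norm (Holden, 1998). This rate cannot be improved in general (Liu, 1996; Wang, 2022).

Chauveau & Vandekerkhove (2002) raise the constant by using, at step $n$, a histogram with class width $h_n$ built from $M_n$ i.i.d. copies of the chain. Their main theorem concerns a Lipschitz density bounded away from zero on a compact subset of $\mathbb R^s$. Under conditions which include $h_n\to0$ and $M_nh_n^{2s}\geqslant c\log n$, the constant $a_n$ of the histogram exceeds that of a given fixed proposal after an almost surely finite time. The theorem does not bound this time. It also consumes infinitely many chains, because those which have served are discarded. The authors ask how to recycle them, and note that their proof does not cover kernel estimates.

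Letting some chains stand still while they define the proposal of the others is a known way of preserving the product density. See Gilks *et al.* (1994), the kernel coupler of Warnes (2001), and the block schemes of Sprungk *et al.* (2023) and Chok *et al.* (2025). We claim no novelty for this device. The difficulty is to prove that it brings a gain in speed.

For non-parametric proposals built from a population, the rates known to us are asymptotic. To our knowledge this includes the note of Chauveau & Vandekerkhove (2001) on interacting processes, whose full text we could not consult. Clarté *et al.* (2022) analyse a mean-field limit. Lindsey *et al.* (2022) do so for a related sampler on a finite space, and our constant $\kappa$ already appears in their limiting rate. The general comparison theorem of Qin *et al.* (2023) does apply to finite systems, but it involves the worst conditional update. Here that update comes from a histogram which misses the main mode, and which is worse than the uniform proposal. A different family of methods fits the proposal to computed values of $f$ (Holden *et al.*, 2009; Holzmüller & Bach, 2025). These can converge superexponentially, and our lower bounds do not apply to them.

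Our main result, theorem 1, is a spectral gap bound for a finite population in which no chain is discarded. It holds for every population size, covers histograms and kernel estimates with an integrable envelope, and depends on $f$ only through the bias of the estimator. For Lipschitz densities bounded away from zero on the cube, it gives a rate $O(N^{-1/(s+3)})$. A rate better than $1-a$ is thus obtained with a fixed number $O((1-a)^{-(s+3)})$ of chains. Two further results concern estimators of histogram type. Theorem 2 extends the almost sure statement of Chauveau & Vandekerkhove to recycled chains. Theorem 3 gives a logarithmic bound on the learning time when the bias is small and the population is large enough.

Section 2 defines the algorithm. Section 3 introduces the proposal and proves two inequalities for it. The convergence theorems are in section 4, and section 5 treats unbounded supports and a kernel estimate. Section 6 discusses implementation and proves matching lower bounds.

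## 2. A Metropolis algorithm with recycled chains

Let $f$ be a positive probability density on a Borel set $\Omega\subseteq\mathbb R^s$. For a density $p$ we write $p(B)=\int_Bp$ and $D(p)=\operatorname{ess\,sup}|p/f-1|$. With $r=q/f$, the independence sampler has kernel
$$P_q(x,dy)=\min\{r(x),r(y)\}f(y)\,dy+\Big(1-\int\min\{r(x),r(v)\}f(v)\,dv\Big)\delta_x(dy).\tag{1}$$
The following facts are classical.

**Lemma 1**
*The operator $P_q$ is self-adjoint on $L^2(f)$, satisfies $0\leqslant P_q\leqslant I$, and*
$$\langle u,(I-P_q)u\rangle=\frac12\iint\min\{r(x),r(y)\}(u(x)-u(y))^2f(x)f(y)\,dx\,dy.\tag{2}$$
*If $q\geqslant af$ and $q'\geqslant a'f$, then $P_q(x,\cdot)\geqslant af$ and $P_qP_{q'}(x,\cdot)\geqslant\{1-(1-a)(1-a')\}f$ for all $x$.*

*Proof.* Symmetry, (2) and the first minorization are read from (1). The first term of (1) has quadratic form $\int_0^\infty(\int_{\{r>t\}}uf)^2dt\geqslant0$, and the second is multiplication by a non-negative function. Finally, $P_q(x,\cdot)$ is the sum of $af$, which $P_{q'}$ preserves, and of a measure of mass $1-a$, whose image is at least $(1-a)a'f$. ∎

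Let $1\leqslant M<N$. A *rule* assigns to each $z\in\Omega^M$, measurably, a probability density $q_z$ on $\Omega$. The population $x^{(n)}\in\Omega^N$ moves to $x^{(n+1)}$ as follows.

1. Choose a set $A_n\subset\{1,\dots,N\}$ of $M$ resting chains.
2. Set $q_n=q_z$, where $z=(x_i^{(n)})_{i\in A_n}$.
3. Keep $x_i^{(n+1)}=x_i^{(n)}$ for $i\in A_n$. Draw $x_i^{(n+1)}\sim P_{q_n}(x_i^{(n)},\cdot)$ independently for $i\notin A_n$.

Unless otherwise stated, the $A_n$ are uniform, independent of one another and of the starting point.

Let $\pi=f^{\otimes N}$. For $i\notin A$, let $P_{A,i}$ be the operator on $L^2(\pi)$ which applies $P_{q_{x_A}}$ to the $i$th coordinate. For fixed $A$ these operators commute, are self-adjoint, and lie between $0$ and $I$. The transition operator $\mathbf P$ of the population is the average over $A$ of $\mathbf P_A=\prod_{i\notin A}P_{A,i}$. Hence the population is reversible with respect to $\pi$, and $0\leqslant\mathbf P\leqslant I$. Its *rate* $\rho$ is the norm of $\mathbf P$ on functions of mean zero, and its spectral gap is
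$$1-\rho=\inf_u\frac{\langle u,(I-\mathbf P)u\rangle}{\operatorname{Var}_\pi(u)}.\tag{3}$$

We shall use the Hoeffding decomposition (see Efron & Stein, 1981). Let $E_i$ denote integration of the $i$th coordinate against $f$. The $E_i$ are commuting orthogonal projections. Therefore the operators
$$\Pi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i,\qquad S\subseteq\{1,\dots,N\},$$
are mutually orthogonal projections with sum $I$. The operator $L_A=\sum_{i\in A}(I-E_i)$ satisfies $L_A\Pi_S=|S\cap A|\,\Pi_S$.

Recall that inversion reverses the order between positive invertible operators. The next lemma handles the simultaneous moves.

**Lemma 2**
*Let $G_1,\dots,G_d$ be commuting self-adjoint operators with $cI\leqslant G_i\leqslant I$ for some $c>0$. Then*
$$\Big(I-\prod_{i=1}^d(I-G_i)\Big)^{-1}\leqslant I+\frac1{d^2}\sum_{i=1}^d(G_i^{-1}-I).$$

*Proof.* By the joint functional calculus and continuity, it suffices to treat numbers $G_i\in(0,1)$. Put $t_i=G_i/(1-G_i)$. Then $\prod(1-G_i)=\prod(1+t_i)^{-1}\leqslant(1+\sum t_i)^{-1}$. The left hand side is thus at most $1+1/\sum t_i$, and $1/\sum t_i\leqslant d^{-2}\sum1/t_i$ by the Cauchy–Schwarz inequality. ∎

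## 3. The regularized estimate as the proposal density

A *smoother* is a measurable family of probability densities $k(z,\cdot)$ on $\Omega$, indexed by $z\in\Omega$. We assume that there are a positive probability density $g$ and constants $K\geqslant1$, $\kappa\in(0,1]$ such that, for all $z$ and $y$,
$$k(z,y)\leqslant Kg(y),\qquad \bar f(y):=\int f(v)k(v,y)\,dv\geqslant\kappa f(y).\tag{4}$$
We call $K$ the complexity of the smoother. The algorithm does not need to know $\kappa$. Given $m>0$, our rule is
$$q_z(y)=\frac{\sum_{i=1}^Mk(z_i,y)+mKg(y)}{M+mK}.\tag{5}$$
Since $\kappa f\leqslant\bar f\leqslant Kg$, we always have
$$\frac{\kappa m}{M+mK}\,f\leqslant q_z\leqslant Kg.\tag{6}$$

The smoother is *of histogram type* if
$$k(z,y)=\sum_{j=1}^K\xi_j(z)g_j(y),\qquad g=\frac1K\sum_{j=1}^Kg_j,$$
where the $g_j$ are probability densities and the $\xi_j$ are non-negative functions with sum $1$. The ordinary histogram takes for $\xi_j$ the indicator of the $j$th class and for $g_j$ the uniform density on it. Formula (5) then adds $m$ fictitious observations to every class. This replaces the correction of empty classes used by Chauveau & Vandekerkhove (2002). If $\Omega=[0,1]^s$, the classes are cubes of side $h$, and $f\geqslant\alpha>0$ is $C$-Lipschitz, then (4) holds with
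$$K=h^{-s},\qquad g=1,\qquad 1-\kappa\leqslant C\sqrt s\,h/\alpha.\tag{7}$$

The proposal is poor at $y$ when too few resting chains lie near $y$. Such configurations are rare, but a test function in (3) may concentrate on them. We show that it must then be sensitive to the positions of the resting chains. The lemma below is an analogue of the inequality $\mathbb E[G^2u(G)^2]\leqslant2\mathbb E[u(G)^2]+4\mathbb E[u'(G)^2]$ for a standard Gaussian variable $G$. Its proof uses exchangeable pairs, in the manner of Chatterjee (2007).

In the next two statements, $Z=(Z_1,\dots,Z_M)$ has density $f^{\otimes M}$, inner products are those of $L^2(f^{\otimes M})$, and $L=\sum_{i=1}^M(I-E_i)$.

**Lemma 3**
*Let $\xi:\Omega\to[0,1]$ be measurable, $V=\sum_i\xi(Z_i)$, $\lambda=\mathbb E[V]$ and $Y=(\lambda-V)_+$. For every square integrable $u=u(Z)$,*
$$\mathbb E[Y^2u^2]\leqslant\lambda\,\langle u,(2I+4L)u\rangle.$$

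*Proof.* Let $Z'$ be an independent copy of $Z$. A superscript $(i)$ indicates that $Z_i$ has been replaced by $Z_i'$. Put $\delta_i=\xi(Z_i')-\xi(Z_i)$, $F=Yu^2$ and $X=\mathbb E[Y^2u^2]$, which is finite since $Y\leqslant\lambda$.

We have $\mathbb E[\sum_i\delta_i\mid Z]=\lambda-V$. Exchanging $Z_i$ and $Z_i'$ shows that $\mathbb E[(\delta_i)_-F]=\mathbb E[(\delta_i)_+F^{(i)}]$. Hence
$$X=\sum_i\mathbb E[\delta_iF]=\sum_i\mathbb E[(\delta_i)_+(F-F^{(i)})].$$
We insert the bound
$$F-F^{(i)}\leqslant2Yu\,(u-u^{(i)})+(Y-Y^{(i)})(u^{(i)})^2.\tag{8}$$

Note that $(\delta_i)_+^2\leqslant\xi(Z_i')$ and that, by symmetry,
$$\mathbb E[\mathbb I_{\{\delta_i>0\}}(u-u^{(i)})^2]\leqslant\tfrac12\mathbb E[(u-u^{(i)})^2]=\langle u,(I-E_i)u\rangle.$$
By the Cauchy–Schwarz inequality, the first term of (8) therefore contributes at most
$$2(\lambda X)^{1/2}\langle u,Lu\rangle^{1/2}\leqslant X/2+2\lambda\langle u,Lu\rangle.$$

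After another exchange, the second term contributes $\mathbb E[u^2\sum_i(\delta_i)_-(Y^{(i)}-Y)]$. As $(\delta_i)_-\leqslant\xi(Z_i)\leqslant\min(1,V)$, the inner sum is at most $Vw$, where
$$w=(\lambda-V+\min(1,V))_+-Y\geqslant0.$$
We claim that $Vw\leqslant\lambda$. If $V\leqslant\lambda$, this follows from $w\leqslant1$. If $\lambda<V\leqslant1$, then $w=\lambda$. If $V>\max(1,\lambda)$, then $w=(\lambda+1-V)_+$ and
$$\lambda-V(\lambda+1-V)=(V-1)(V-\lambda)\geqslant0.$$
Altogether, $X\leqslant X/2+2\lambda\langle u,Lu\rangle+\lambda\|u\|^2$. ∎

The following proposition takes the place of a minorization condition. Put
$$\Lambda=\frac1\kappa\Big(1+\frac{mK}M\Big)\Big(1+\frac8m\Big).\tag{9}$$

**Proposition 1**
*Assume (4), and let $r_z=q_z/f$ with $q_z$ given by (5). For all $x,y\in\Omega$ and every square integrable $u=u(Z)$,*
$$\mathbb E[\min\{r_Z(x),r_Z(y)\}\,u^2]\geqslant\Lambda^{-1}\langle u,(I+L)^{-1}u\rangle.$$

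*Proof.* Define $V$, $\lambda$ and $Y$ as in lemma 3, with $\xi=k(\cdot,y)/(Kg(y))$. Then
$$\lambda=\frac{M\bar f(y)}{Kg(y)}>0,\qquad q_Z(y)=\frac{Kg(y)(V+m)}{M+mK},$$
so that
$$\frac1{r_Z(y)}\leqslant\frac1\kappa\Big(1+\frac{mK}M\Big)\frac\lambda{V+m}.$$
Moreover,
$$\frac\lambda{V+m}\leqslant1+\frac{Y^2}{m\lambda}.$$
This is clear if $Y\leqslant m$. Otherwise $\lambda=V+Y$ and $m\lambda\leqslant Y(V+m)$, so that $\lambda/(V+m)-1\leqslant Y/(V+m)\leqslant Y^2/(m\lambda)$.

The same bounds hold at $x$. Let $W$ be multiplication by $\max\{1/r_Z(x),1/r_Z(y)\}$, a bounded invertible operator by (6). We bound the maximum of the two terms $Y^2/(m\lambda)$ by their sum and apply lemma 3 to each. This gives
$$W\leqslant\frac1\kappa\Big(1+\frac{mK}M\Big)\Big(I+\frac{4I+8L}m\Big)\leqslant\Lambda(I+L).$$
Inverting yields the result. ∎

Our second inequality is valid far from equilibrium. We state it for a *prescribed schedule*, in which the sets $A_n$ are deterministic and the smoother, $M$, $K$, $m$ and $\kappa$ may depend on $n$. New chains may enter at deterministic times. All starting points are arbitrary, but are drawn before the algorithm runs.

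Call a chain of $A_n$ *fresh* if it was present at time $n-2$ and belongs to neither $A_{n-2}$ nor $A_{n-1}$. Let $\varphi_n$ be the proportion of fresh chains in $A_n$, and let $a_n=\inf q_n/f$.

**Proposition 2**
*Consider a prescribed schedule with smoothers of histogram type. For $n\geqslant2$ and $t\in(0,1)$, with probability at least $1-K_ne^{-2tm_n}$,*
$$a_n\geqslant\frac{(1-t)\,\varphi_n\kappa_n}{1+m_nK_n/M_n}\,\{1-(1-a_{n-1})(1-a_{n-2})\}.\tag{10}$$

*Proof.* Condition on the starting points, on the history up to time $n-2$, and on the positions at time $n-1$ of the chains in $A_{n-1}$. This fixes $q_{n-2}$ and $q_{n-1}$, and involves neither of the last two moves of a fresh chain. The fresh chains are thus conditionally independent at time $n$, with laws of the form $P_{q_{n-2}}P_{q_{n-1}}(x,\cdot)$. By lemma 1 these laws are at least $bf$, where $b$ is the expression in braces in (10).

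We drop the index $n$ from the parameters. Let $V_j$ be the sum of $\xi_j(x_i^{(n)})$ over the fresh chains. Its conditional mean $\lambda_j$ is at least $\varphi Mb\int\xi_jf$. For a sum $V$ of independent $[0,1]$-valued variables with mean $\lambda>0$, Chernoff's bound reads $\mathbb P(V\leqslant\lambda-v)\leqslant e^{-v^2/(2\lambda)}$ for $v>0$. Take $v=t\lambda_j+m$, so that $v^2\geqslant4tm\lambda_j$. The event $V_j+m<(1-t)\lambda_j$ then has conditional probability at most $e^{-2tm}$, and it is empty if $\lambda_j=0$. Outside these $K$ events,
$$q_n\geqslant\frac{\sum_j(V_j+m)g_j}{M+mK}\geqslant\frac{(1-t)\varphi Mb}{M+mK}\,\bar f,$$
and (10) follows from (4). ∎

## 4. Convergence of the algorithm

We begin with the main result. It needs no compactness, smoothness or lower bound for $f$ beyond what is expressed by (4).

**Theorem 1**
*Assume (4), let $1\leqslant M<N$, and use the rule (5).*

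*(i) We have $1-\rho\geqslant(1-M/N)/\Lambda$. In particular, for $m=\sqrt{8M/K}$,*
$$1-\rho\geqslant\frac{\kappa\,(1-M/N)}{(1+\sqrt{8K/M})^2},\qquad\text{and hence}\qquad\rho\leqslant(1-\kappa)+\frac MN+6\sqrt{\frac KM}.\tag{11}$$

*(ii) Suppose that $x^{(0)}$ has a bounded density $1+u_0$ with respect to $\pi$. Then the density $p^n$ of any one of the chains satisfies, for $n\geqslant1$ and almost every $x$,*
$$\left|\frac{p^n(x)}{f(x)}-1\right|\leqslant\|u_0\|_\infty\Big(\rho+nK\frac{g(x)}{f(x)}\Big)\rho^{n-1}.\tag{12}$$

*Proof.* (i) Fix $A$ and $i\notin A$, and let $E_iu=0$. The function $v=(I+L_A)^{-1/2}u$ also satisfies $E_iv=0$. Write $u_x$ and $v_x$ for these functions with the $i$th coordinate fixed at $x$. We use (2) in the $i$th coordinate, and then apply proposition 1 to $u_x-u_y$ as a function of the coordinates in $A$. After integration over the remaining coordinates,
$$\langle u,(I-P_{A,i})u\rangle\geqslant\frac1{2\Lambda}\iint\|v_x-v_y\|^2f(x)f(y)\,dx\,dy=\frac{\|v\|^2}\Lambda=\frac{\langle u,(I+L_A)^{-1}u\rangle}\Lambda.\tag{13}$$

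For $R\subseteq A^c$, let $\mathcal H_R$ be the range of $\prod_{i\in R}(I-E_i)\prod_{i\in A^c\setminus R}E_i$. These spaces decompose $L^2(\pi)$ orthogonally. They are invariant under $L_A$ and under each $P_{A,i}$, because these operators commute with $E_j$ for $j\notin A$. Since $P_{A,i}E_i=E_i$, we have $\mathbf P_A=\prod_{i\in R}P_{A,i}$ on $\mathcal H_R$.

Suppose that $d=|R|\geqslant1$. By (13), the operators $G_i=I-P_{A,i}$, $i\in R$, are invertible on $\mathcal H_R$ and satisfy $G_i^{-1}\leqslant\Lambda(I+L_A)$ there. Lemma 2 and $\Lambda\geqslant1$ give
$$(I-\mathbf P_A)^{-1}\leqslant\frac{(d-1)I+\Lambda(I+L_A)}d\leqslant\Lambda\,\frac{dI+L_A}d\quad\text{on }\mathcal H_R.$$
The space $\mathcal H_R$ is the sum of the ranges of the $\Pi_S$ with $S\setminus A=R$. On such a range, $dI+L_A$ is multiplication by $|S|$. Inverting and summing over $R$, we obtain for every $u\in L^2(\pi)$
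$$\langle u,(I-\mathbf P_A)u\rangle\geqslant\frac1\Lambda\sum_{S\neq\varnothing}\frac{|S\setminus A|}{|S|}\,\|\Pi_Su\|^2.$$
The average of $|S\setminus A|/|S|$ over $A$ is $1-M/N$ for every $S\ne\varnothing$, and $\sum_{S\neq\varnothing}\|\Pi_Su\|^2=\operatorname{Var}_\pi(u)$. The first assertion follows from (3). Then (11) follows from (9), using $(1+x)^{-2}\geqslant1-2x$ and $2\sqrt8<6$.

(ii) Consider the first chain. Write $\mathbf P=\mathbf P'+\mathbf P''$, where $\mathbf P'$ collects the transitions in which it rests or rejects, and $\mathbf P''$ those in which it accepts. Let $\mathbb I_B$ denote the indicator of $\{x_1\in B\}$.

The operator $\mathbf P'$ is self-adjoint and commutes with multiplication by $\mathbb I_B$. If $u=\mathbb I_Bu$, then
$$|\langle u,\mathbf P'u\rangle|\leqslant\langle|u|,\mathbf P|u|\rangle\leqslant\rho\|u\|^2+\Big(\int|u|\,d\pi\Big)^2\leqslant(\rho+f(B))\|u\|^2.$$
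Partitioning $\Omega$ into sets of arbitrarily small mass shows that $\|\mathbf P'\|\leqslant\rho$.

Now let $B\subseteq\{Kg\leqslant cf\}$. By (1) and (6), from a point of $B$ the accepted moves have density at most $cf$. On $\{x_1\in B\}$, the term of $\mathbf P''u$ corresponding to a set $A\not\ni1$ is therefore bounded in absolute value by
$$c\,E_1\Big|\prod_{i\notin A,\ i\neq1}P_{A,i}\,u\Big|.$$
This function does not depend on $x_1$ and has norm at most $c\|u\|$. Hence $\|\mathbb I_B\mathbf P''u\|\leqslant cf(B)^{1/2}\|u\|$.

By reversibility, $x^{(n)}$ has density $1+u_n$ with $u_n=\mathbf P^nu_0$, and $\|u_n\|\leqslant\rho^n\|u_0\|_\infty$. Thus
$$\|\mathbb I_Bu_{n+1}\|\leqslant\rho\|\mathbb I_Bu_n\|+cf(B)^{1/2}\rho^n\|u_0\|_\infty.$$
By induction,
$$|p^n(B)-f(B)|\leqslant f(B)^{1/2}\|\mathbb I_Bu_n\|\leqslant f(B)\|u_0\|_\infty(\rho+nc)\rho^{n-1}.$$
Letting $B$ vary, and then $c$ range over the positive rationals, proves (12). ∎

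We turn to the minorization constants along a run. They are controlled by proposition 2 and an elementary recursion.

**Lemma 4**
*Let $1/2<\gamma\leqslant1$ and $b>0$. Let $(a_n)$ be a finite or infinite sequence in $[0,1]$ with $a_0,a_1\geqslant b$ and $a_n\geqslant\gamma\{1-(1-a_{n-1})(1-a_{n-2})\}$ for $n\geqslant2$. Then*
$$a_n\geqslant2-\gamma^{-1}-b^{-1}(2\gamma)^{-\lfloor n/2\rfloor}.$$

*Proof.* The map $\psi(x)=\gamma x(2-x)$ is increasing on $[0,1]$ and fixes $x^*=2-\gamma^{-1}$. For $0<x\leqslant x^*$ we have $x\leqslant\psi(x)\leqslant x^*$ and
$$\frac{x^*-\psi(x)}{\psi(x)}=\frac{x^*-x}x\cdot\frac{1-\gamma x}{\gamma(2-x)}\leqslant\frac1{2\gamma}\cdot\frac{x^*-x}x.$$
Put $b_0=\min(b,x^*)$ and $b_{j+1}=\psi(b_j)$. By induction $a_{2j},a_{2j+1}\geqslant b_j$, and $x^*-b_j\leqslant(x^*-b_j)/b_j\leqslant(2\gamma)^{-j}/b$. ∎

**Theorem 2**
*Consider a prescribed schedule with smoothers of histogram type. Suppose that*
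$$\kappa_n\to1,\qquad\varphi_n\to1,\qquad\varepsilon_n:=\sqrt{K_n\log(nK_n)/M_n}\to0,$$
*and take $m_n=\varepsilon_nM_n/K_n$ for $n\geqslant2$. Then $a_n\to1$ almost surely, whatever the starting points. In particular,*
$$T(a)=\inf\{t:a_n>a\text{ for all }n\geqslant t\}$$
*is almost surely finite for every $a<1$.*

*Moreover, if $\eta_n\geqslant(1-\kappa_n)+(1-\varphi_n)+2\varepsilon_n$ and the ratios $\eta_{n-1}/\eta_n$ are bounded, then $\limsup(1-a_n)/\eta_n\leqslant1$ almost surely.*

*Proof.* For large $n$, apply proposition 2 with $t=\varepsilon_n$. The exceptional probability is at most $K_n(nK_n)^{-2}\leqslant n^{-2}$. By the Borel–Cantelli lemma, almost surely (10) holds for all large $n$, with a factor in front of the braces at least $1-(1-\kappa_n)-(1-\varphi_n)-2\varepsilon_n$.

This factor tends to $1$, and every $a_n$ is positive by (6). For any $\gamma\in(1/2,1)$, lemma 4 applied from a sufficiently late time gives $\liminf a_n\geqslant2-\gamma^{-1}$. Hence $a_n\to1$.

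Inequality (10) also gives $1-a_n\leqslant\eta_n+(1-a_{n-1})(1-a_{n-2})$ for large $n$. The sequence $v_n=(1-a_n)/\eta_n$ thus satisfies $v_n\leqslant1+o(1)v_{n-1}$, which implies $\limsup v_n\leqslant1$. ∎

Disjoint sets $A_n$, with all chains present from the start, correspond to the discarding scheme of Chauveau & Vandekerkhove (2002). Their hypotheses give $\kappa_n\to1$ by (7), and $\varepsilon_n\to0$ because $K_n\to\infty$ and $M_n\geqslant cK_n^2\log n$. Theorem 2 only asks that $M_n/(K_n\log(nK_n))\to\infty$.

The theorem also allows complete recycling. For non-decreasing $M_n$, keep three groups, each with $M_{n+2}$ chains at time $n$, and let the $M_n$ oldest chains of group $n$ modulo $3$ rest. Then $\varphi_n=1$. In the setting of (7), the choice $M_n=n+1$, with $h_n$ of order $(\log n/n)^{1/(s+2)}$, gives
$$1-a_n=O\big((\log n/n)^{1/(s+2)}\big)\quad\text{almost surely.}$$

Finally, one step with $q\geqslant af$ multiplies $D(p)$ by at most $1-a$ (Chauveau & Vandekerkhove, 2002, proposition 1). Take a chain which never rests and starts independently from $p^0$, with $D(p^0)<\infty$. Conditionally on the proposals it satisfies $D(p^n)\leqslant D(p^0)\prod_{j<n}(1-a_j)$, so it converges faster than any geometric sequence.

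We return to a fixed population and uniform sets $A_n$. The constant $\|u_0\|_\infty$ in (12) may be exponential in $N$. The next result shows that the transient is nevertheless short. Write $\mu_n$ for the law of $x^{(n)}$, $H$ for relative entropy with respect to the product of the targets, and $\|\mu-\pi\|_{TV}=\sup_B|\mu(B)-\pi(B)|$.

**Theorem 3**
*Let the smoother be of histogram type, and suppose that*
$$\max\{1-\kappa,\ M/N,\ mK/M\}\leqslant\eta\leqslant1/50.$$
*Put $n_0=2\lceil2\log(2M/(\eta m))\rceil$. For every initial law and every $n\geqslant n_0$,*
$$\mathbb P(a_j\geqslant1-8\eta\text{ for all }n_0\leqslant j\leqslant n)\geqslant1-2nKe^{-2\eta m},\tag{14}$$
$$\|\mu_n-\pi\|_{TV}\leqslant\big\{\tfrac12H(\mu_0)(9\eta)^{n-n_0}\big\}^{1/2}+2nKe^{-2\eta m}.\tag{15}$$

*Proof.* Given the earlier sets, $|A_j\cap(A_{j-1}\cup A_{j-2})|$ is hypergeometric with mean at most $2\eta M$. By Hoeffding's (1963) inequality for sampling without replacement, it exceeds its mean by $\eta M$ with probability at most $e^{-2\eta^2M}\leqslant e^{-2\eta m}$. Outside this event, $\varphi_j\geqslant1-3\eta$.

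Apply proposition 2 conditionally on all the sets, with $t=\eta$. With probability at least $1-2nKe^{-2\eta m}$, the recursion of lemma 4 holds up to time $n$ with $\gamma=1-6\eta$. By (6) we may take $b=m/(2M)$. Since $2-\gamma^{-1}\geqslant1-7\eta$ and $2\gamma>e^{1/2}$, the lemma gives (14).

Put $a=1-8\eta$. From time $n_0$ onwards, modify the algorithm by using $f$ as the proposal whenever $a_j<a$. By (14), the two processes can be coupled to agree up to time $n$, except with probability $2nKe^{-2\eta m}$.

In a modified step, each moving chain has kernel $af+(1-a)Q$, where $Q$ preserves $f$ and is determined by the resting chains. The step may therefore be performed as follows. Draw $A$, and put each $i\notin A$ in a set $R$ independently with probability $a$. Redraw the coordinates in $R$ from $f$, and apply $Q$ to the other moving coordinates. Given $A$ and $R$, the coordinates outside $R$ undergo a transition which depends on them alone and preserves their product target. Convexity and the data processing inequality show that a law $\mu$ is sent to a law $\mu'$ with
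$$H(\mu')\leqslant\mathbb E[H(\mu_{R^c})],$$
where $\mu_S$ denotes the marginal on $S$.

We now follow the usual proof of Shearer's inequality (Chung *et al.*, 1986). Let $c_i$ be the mean relative entropy, with respect to $f$, of the conditional law under $\mu$ of $x_i$ given $x_1,\dots,x_{i-1}$. The chain rule gives $H(\mu)=\sum_ic_i$. Together with convexity it gives $H(\mu_S)\leqslant\sum_{i\in S}c_i$. As
$$\mathbb P(i\notin R)=1-a(1-M/N)\leqslant9\eta,$$
we obtain $H(\mu')\leqslant9\eta H(\mu)$.

Also $H(\mu_{n_0})\leqslant H(\mu_0)$, since $\pi$ is invariant. Pinsker's inequality $\|\mu-\pi\|_{TV}^2\leqslant H(\mu)/2$ and the coupling now give (15). ∎

For the densities considered by Chauveau & Vandekerkhove, theorems 1 and 3 can be used with a single tuning, which depends only on $N$ and $s$.

**Corollary 1**
*Let $f\geqslant\alpha>0$ be $C$-Lipschitz on $[0,1]^s$. Let $N\geqslant2^{s+3}$ and $\ell=\lfloor N^{1/(s+3)}\rfloor$. Use the histogram with $h=1/\ell$, $M=\ell^{s+2}$ and $m=\sqrt8\,\ell$. Then*
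$$\rho\leqslant\frac{7+C\sqrt s/\alpha}{\ell}.\tag{16}$$
*If the chains start independently from a density $p^0$ with $D(p^0)<\infty$, each of them satisfies $\limsup_nD(p^n)^{1/n}\leqslant\rho$. Moreover, for fixed $f$ and $p^0$,*
$$\|\mu_{\lceil5\log N\rceil}-\pi\|_{TV}\to0\quad\text{as }N\to\infty.$$

*Proof.* We have $M/N\leqslant1/\ell=\sqrt{K/M}$, so (16) follows from (7) and (11). The second assertion follows from (12), since $g/f\leqslant1/\alpha$.

For large $N$, theorem 3 applies with $\eta=1/50$ and $n_0\leqslant4\log N+O(1)$. Since $H(\mu_0)\leqslant N\log(1+D(p^0))$ and $9\eta<e^{-1}$, the first term of (15) tends to $0$ at $n=\lceil5\log N\rceil$. So does the second, because $K\leqslant N$ and $m$ grows like a power of $N$. ∎

## 5. Extension to general densities

Let $\Omega=\mathbb R^s$. For this case, Chauveau & Vandekerkhove (2002, proposition 4) require a two-sided approximation of the tails of $f$, and their limiting minorization constant depends on its quality. We only assume that some known density $q_*$ satisfies $q_*\geqslant a_*f$, where $a_*>0$ may be unknown and arbitrarily small.

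Choose radii $R_j\uparrow\infty$ with $q_*(\{|x|>R_j\})\leqslant2^{-j}$. Let $g_0$ be the probability density proportional to
$$q_*(x)\Big(1+\sum_{j\geqslant1}\mathbb I_{\{|x|>R_j\}}\Big).$$
Fix $\eta\in(0,1)$ and a positive integer $\ell$, and divide $[-\ell,\ell)^s$ into cubes of side $1/\ell$. If $z$ lies in one of these cubes, say $B$, put
$$k(z,\cdot)=(1-\eta)\ell^s\,\mathbb I_B+\eta g_0.$$
Otherwise put $k(z,\cdot)=g_0$. This smoother is of histogram type, with $K=(2\ell^2)^s+1$.

**Proposition 3**
*Let $f$ be continuous and positive on $\mathbb R^s$, with $q_*\geqslant a_*f$. The best constant $\kappa$ for this smoother satisfies $\liminf_{\ell\to\infty}\kappa\geqslant1-\eta$. Consequently, for every $\varepsilon>0$, some choice of $\eta$, $\ell$, $m$, $M$ and $N$ gives $\rho\leqslant\varepsilon$.*

*Proof.* Since $g_0/q_*\to\infty$ at infinity, we have $\bar f\geqslant\eta g_0\geqslant f$ outside a compact set which does not depend on $\ell$. On this set $f$ is bounded away from zero, and its averages over the cubes converge to it uniformly. Hence $\bar f/f\geqslant(1-\eta)(1-o(1))$ there.

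For the last assertion, choose $\eta$ and then $\ell$ so that $1-\kappa\leqslant\varepsilon/3$. Then choose $M$, and finally $N$, so that the other two terms in (11) are at most $\varepsilon/3$. ∎

The required value of $\ell$ depends on $f$. Theorems 2 and 3 also apply to these smoothers.

Theorem 1 is not restricted to histogram type. For an example, identify $\Omega=[0,1)^s$ with the torus, and let $k(z,\cdot)$ be the density of $z+hG$ modulo $1$, where $G$ is a standard Gaussian vector. The sum of a unimodal density over a translate of $\mathbb Z$ is at most its integral plus its maximum. We may therefore take $g=1$ and $K=(1+1/h)^s$.

Suppose that $f=e^{-U}$, where $U$ is periodic and of class $C^2$, with Hessian at most $\beta I$. Jensen's inequality gives
$$\bar f(y)/f(y)=\mathbb E[e^{U(y)-U(y+hG)}]\geqslant e^{-\beta sh^2/2}.$$
Taking $\ell=\lfloor N^{1/(s+6)}\rfloor$, $h=1/\ell$ and $M=\ell^{s+4}$ in (11), we obtain $\rho=O(N^{-2/(s+6)})$ for fixed $s$ and $\beta$.

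## 6. Implementation and optimality

### 6.1. Cost of the algorithm

To draw from (5), with probability $M/(M+mK)$ select a resting chain uniformly and draw from $k(z_i,\cdot)$. Otherwise draw from $g$. For a histogram, evaluating the proposal only requires the count of one class.

A step uses $N-M$ new evaluations of $f$, which can be made in parallel. The natural competitor is thus a set of $N$ independent chains with a fixed proposal. It uses slightly more evaluations, and its rate does not improve with $N$.

### 6.2. Lower bounds for arbitrary rules

We now let the algorithm of section 2 use any rule $z\mapsto q_z$. For a class $\mathcal F$ of targets, define
$$\rho_N^*(\mathcal F)=\inf_{1\leqslant M<N}\ \inf_{\text{rules}}\ \sup_{f\in\mathcal F}\rho.$$
The rule may depend on $\mathcal F$, but it receives only the positions of the resting chains.

Let $\Omega=[0,1]^s$ be divided into $K\geqslant2$ classes $\Omega_1,\dots,\Omega_K$ of equal volume. We shall use the following consequence of (1): for disjoint sets $B$ and $B'$,
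$$\int_Bf(x)P_q(x,B')\,dx\leqslant\min\{f(B)q(B'),\ q(B)f(B')\}.\tag{17}$$
The next lemma is a two-point testing argument of Le Cam's type.

**Lemma 5**
*Let $\chi_j:\Omega\to[0,1]$ equal $1$ on $\Omega_j$, with $\int\chi_j\leqslant v\leqslant1/2$, for $j=1,\dots,K$. Let $0<\tau\leqslant1$ and $M\tau^2v\leqslant1/2$. Put $f_0=1$ and $f_j=1+\tau(\chi_j-\int\chi_j)$. For every rule, one of the targets $f_0,\dots,f_K$ has $\rho\geqslant\max\{M/N,\tau/24\}$.*

*Proof.* For a target $f$ and a set $B$ with $0<f(B)<1$, define
$$\Delta(f,B)=\mathbb E\big[(1-q_Z(B)/f(B))_+\big],\qquad Z\sim f^{\otimes M}.$$
Take $u=\mathbb I_{\{x_1\in B\}}$ in (3). By (17),
$$1-\rho\leqslant\Big(1-\frac MN\Big)\mathbb E\min\Big\{\frac{q_Z(B)}{f(B)},\frac{q_Z(B^c)}{f(B^c)}\Big\}\leqslant\Big(1-\frac MN\Big)(1-\Delta(f,B)),$$
since the minimum never exceeds $1$. Thus $\rho\geqslant\max\{M/N,\Delta(f,B)\}$.

Write $\mathbb P_j$ and $\mathbb E_j$ when $Z\sim f_j^{\otimes M}$. Choose $j\geqslant1$ so that $X=Kq_Z(\Omega_j)$ has $\mathbb E_0[X]\leqslant1$. Then
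$$\mathbb E_0[(X-1)_+]\leqslant\mathbb E_0[(1-X)_+]=\Delta(f_0,\Omega_j).$$
If the right hand side is at least $\tau/16$, the target $f_0$ will do. Otherwise Markov's inequality gives $\mathbb P_0(X>1+\tau/4)\leqslant1/4$.

The relative entropy of $f_j$ with respect to $f_0$ is at most $\int(f_j-1)^2\leqslant\tau^2v$. By Pinsker's inequality, $\|\mathbb P_j-\mathbb P_0\|_{TV}\leqslant1/2$, and so $\mathbb P_j(X\leqslant1+\tau/4)\geqslant1/4$. As $Kf_j(\Omega_j)\geqslant1+\tau/2$,
$$\Delta(f_j,\Omega_j)\geqslant\frac14\Big(1-\frac{1+\tau/4}{1+\tau/2}\Big)\geqslant\frac\tau{24}.\qquad∎$$

Below, $\asymp$ means that the ratio of the two sides lies between two positive constants.

**Theorem 4**
*Let $N\geqslant2$.*

*(i) Let $\mathcal F$ be the class of positive densities which are constant on each of the $K\geqslant2$ classes. Then, with absolute constants,*
$$1-\rho_N^*(\mathcal F)\asymp\min\{1,N/K\},\qquad\rho_N^*(\mathcal F)\asymp\min\{1,(K/N)^{1/3}\}.$$

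*(ii) Let $\mathcal F$ be the class of $C$-Lipschitz densities $f\geqslant\alpha$ on $[0,1]^s$, where $C>0$ and $0<\alpha<1$. Then, with constants depending only on $s$, $C$ and $\alpha$,*
$$\rho_N^*(\mathcal F)\asymp N^{-1/(s+3)}.$$

*In each case the order is attained by a histogram rule of the form (5).*

*Proof.* (i) The histogram on the given classes has $\kappa=1$. With $M=\lfloor N/2\rfloor$, (11) gives $1-\rho\geqslant\frac12(1+\sqrt{24K/N})^{-2}$. If $N\geqslant8K$, the choice $M=\lceil K^{1/3}N^{2/3}\rceil$ gives $\rho\leqslant8(K/N)^{1/3}$. For $N<8K$ this last inequality is trivial.

Conversely, apply lemma 5 with $\chi_j=\mathbb I_{\Omega_j}$, $v=1/K$ and $\tau=\min\{1,\sqrt{K/(2M)}\}$. Since
$$\max\{M/N,\sqrt{K/(2M)}\}\geqslant(K/(2N))^{1/3},$$
this proves the lower bound on $\rho_N^*$.

It remains to bound the gap from above. Fix a rule and let $Z$ be uniform on $\Omega_1^M$. Some $j\neq1$ has $\mathbb E[q_Z(\Omega_j)]\leqslant1/(K-1)$. Choose $f\in\mathcal F$ with $f(\Omega_1)=1/2$ and with mass at most $1/(2K)$ outside $\Omega_1\cup\Omega_j$. Under $\pi$ conditioned on $\Omega_1^N$, the chains are independent and uniform on $\Omega_1$. By (17), a given moving chain then leaves $\Omega_1$ with probability at most $1/(K-1)+1/K\leqslant3/K$. Taking the indicator of $\Omega_1^N$ in (3) yields
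$$1-\rho\leqslant\frac{3N/K}{1-2^{-N}}\leqslant\frac{4N}K.$$

(ii) The upper bound is (16), together with $\rho\leqslant1$ for $N<2^{s+3}$. For the lower bound, let $\ell=\lceil6M^{1/(s+2)}\rceil$ and take for classes the cubes of side $1/\ell$. Put
$$\chi_j(x)=(1-\ell\operatorname{dist}(x,\Omega_j))_+,\qquad v=(3/\ell)^s,\qquad\tau=\min\{C,1-\alpha\}/\ell.$$
Then $v\leqslant1/2$ and $M\tau^2v\leqslant3^s/6^{s+2}\leqslant1/2$, and all the densities of lemma 5 belong to $\mathcal F$. As $\ell\leqslant7M^{1/(s+2)}$, one of them has
$$\rho\geqslant c\max\{M/N,M^{-1/(s+2)}\}\geqslant cN^{-1/(s+3)},$$
with $c=\min\{C,1-\alpha\}/168$. ∎

## 7. Conclusion

The chains which build an adaptive proposal need not be discarded: it is enough that they rest while they serve. Under (4), a finite population then has the explicit rate (11). Its three terms come from the bias of the estimator, the proportion of resting chains and the sampling error. For step densities, and for Lipschitz densities bounded away from zero on the cube, the resulting order is the best possible among rules which use only the positions of the resting chains.

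The method remains costly in high dimension, where $K$ is large. Theorem 4 shows that this cannot be avoided within the scheme, since a gap of constant order over all step densities requires at least a constant multiple of $K$ chains.

Two questions are left open. Theorems 2 and 3 are proved only for smoothers of histogram type, and an extension to kernel estimates would need a uniform version of proposition 2. We have also not studied the variant in which every chain moves with a histogram containing its own position, for which the product density need not be invariant.
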